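# A Short Convergence Proof for an Alternating Method for AC Optimal Power Flow with Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security-constrained unit commitment with alternating current optimal power flow (SCUC-ACOPF) combines discrete scheduling with a nonconvex network model. Brun, Lee, Lauinger, Chen, and Sun decompose it by a penalty alternating direction method. They prove that every limit point is a partial optimum, even when the penalty changes at each iteration. We give a short proof of this theorem under the same hypotheses. Writing each reserve as a fraction of its available range lets the uncopied decisions of the network block vary over a fixed box. The theorem then follows from two inequalities, one for each block update.

## 1 Introduction

Unit commitment determines which devices of a power system run in each period, and AC optimal power flow determines how the network carries their output. The first task is discrete and links the periods, while the second is nonconvex and links the buses. A natural decomposition gives each task its own copy of the shared variables, penalizes disagreement, and optimizes the two blocks in turn.

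Brun et al. (2025) develop such a method for the model of Challenge 3 of the Grid Optimization Competition. Their main convergence result, Theorem 2, says that its limit points are partial optima. This paper simplifies the proof of that result.

### 1.1 Literature Review

Partial optimality is a standard guarantee for alternating optimization (Gorski et al. 2007). Geißler et al. (2017) study a penalty method that reaches a partial optimum of each penalized problem before raising the penalty. Brun et al. (2025) remove this inner loop for SCUC-ACOPF.

Their proof, the only earlier one we know, has three stages. It first bounds the disagreement between the blocks using Karush–Kuhn–Tucker (KKT) multipliers and Lipschitz constants (their Theorem 1 and Lemma A.1). It then shows that the integer variables are eventually constant. Finally, for each block, it translates the iterates toward a competing solution, with step lengths chosen by a ratio test (their Lemma A.2).

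We keep several of their observations and prove them again here:

- The network block relaxes the device constraints, and its controls can be held fixed while the device variables move.
- The on/off status determines startups and shutdowns.
- The previous device iterate remains feasible, which gives our inequality (A.2).

Our other tools are classical. Comparison with a point of zero penalty is the usual argument for quadratic penalty methods (Nocedal and Wright 1999, Ch. 17). The change of variables is back-substitution in Fourier–Motzkin elimination (Schrijver 1986, Sec. 12.2), which Zhen et al. (2018) use to describe decision rules in robust optimization. Wets (1985) reviews related continuity properties of linear programs. No result from these works is assumed in our proofs.

### 1.2 Contributions

The theorem is due to Brun et al. (2025). Our contribution is its proof, which rests on two points:

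1. The network block can be parametrized by its copied variables and a point of a fixed box. A single inequality then shows both that its copy residual vanishes and that its limit is optimal.
2. The device objective is constant once the copied variables are fixed. Optimality in that block therefore needs no limiting argument.

Multipliers, subgradients, Lipschitz constants, stabilization of the integer variables, and translated sequences are no longer needed.

Section 2 recalls the model, Section 3 gives the parametrization, and Section 4 states the algorithm and the theorem. Section 5 concludes, and the appendix contains the proofs.

## 2 The SCUC-ACOPF Model

We recall the model of Brun et al. (2025, Sec. 2) in the detail that the proof requires. Devices are indexed by $j$ and periods by $t\in\{1,\dots,T\}$.

### 2.1 Device Commitment, Power, and Reserves

The binary status, startup, and shutdown variables satisfy

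$$u^{\rm on}_{jt}-u^{\rm on}_{j,t-1}=u^{\rm su}_{jt}-u^{\rm sd}_{jt},\qquad u^{\rm su}_{jt}+u^{\rm sd}_{jt}\le 1,\qquad u_j\in\mathcal X^{\rm u}_j. \tag{1}$$

Here $u^{\rm on}_{j0}$ is given, and $\mathcal X^{\rm u}_j$ encodes scheduling rules such as minimum uptime. For given index sets and positive coefficients, put

$$\pi^{\rm su}_{jt}:=\sum_{t'\in\mathcal T^{\rm supc}_{jt}}p^{\rm supc}_{jtt'}u^{\rm su}_{jt'},\qquad \chi^{\rm su}_{jt}:=\sum_{t'\in\mathcal T^{\rm supc}_{jt}}u^{\rm su}_{jt'},$$

and define $\pi^{\rm sd}_{jt}$ and $\chi^{\rm sd}_{jt}$ likewise from the shutdown variables. Dropping the indices $(j,t)$ and writing $\sigma:=u^{\rm on}+\chi^{\rm su}+\chi^{\rm sd}$, the power and reserve constraints are

$$p^{\rm su}=\pi^{\rm su},\qquad p^{\rm sd}=\pi^{\rm sd}, \tag{2}$$

$$\begin{gathered}
p^{\rm tot}=p^{\rm on}+p^{\rm su}+p^{\rm sd},\qquad (u^{\rm on},p^{\rm tot},p^{\rm on},p^{\rm res})\in\mathcal X^{\rm p},\qquad (p^{\rm tot},p^{\rm on},p^{\rm res},q^{\rm res})\ge0,\\
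q^{\min}\sigma+\beta^{\min}p^{\rm tot}+q^{\rm res}_{-}\ \le\ q^{\rm tot}\ \le\ q^{\max}\sigma+\beta^{\max}p^{\rm tot}-q^{\rm res}_{+}.
\end{gathered} \tag{3}$$

The pair $(q^{\rm res}_+,q^{\rm res}_-)$ consists of the up and down reactive reserves for a producer, and the reverse for a consumer. Ramping limits add finitely many non-strict linear inequalities in $(p^{\rm tot}_j,u_j)$.

### 2.2 Network Power Flow

Each shunt has an integer number of active steps, with integer bounds:

$$u^{\rm sh,min}\le u^{\rm sh}\le u^{\rm sh,max}. \tag{4}$$

Let $y$ collect the network controls: voltage magnitudes, phase angles, tap ratios, phase shifts, and the flows $(p^{\rm fr},q^{\rm fr},q^{\rm to})$ on DC lines. The phase angles enter the flows $2\pi$-periodically, so we may take them in $[0,2\pi]$. Every other control has its own compact interval, which is positive for tap ratios. Thus $y$ ranges over a compact box $\mathcal Y$.

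The power flow equations give the vector $f$ of all branch and shunt flows explicitly:

$$f=H(u^{\rm sh},y),\qquad y\in\mathcal Y. \tag{5}$$

The map $H$ is continuous, separable over periods, and affine in $u^{\rm sh}$ for fixed $y$. Nodal balance, AC branch limits, and security requirements appear in this model only as objective penalties.

### 2.3 Objective and Assumptions

The model maximizes $F+G$, where both functions are continuous. The function $F=\sum_tR^{\rm T}_t$ is the negative of the reserve, branch, imbalance, and contingency costs. It depends on the powers, reserves, and flows. The function $G=\sum_jR^{\rm J}_j$ is consumer utility less production, commitment, and energy-limit costs. It depends only on $(p^{\rm tot},u^{\rm on},u^{\rm su},u^{\rm sd})$.

Throughout, we use the following parts of Assumption 1 of Brun et al. (2025).

**Assumption 1.** The model is feasible, each $\mathcal X^{\rm p}_{jt}$ is a polytope, and every binary solution of (1) satisfies

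$$u^{\rm on}_{jt}+\chi^{\rm su}_{jt}\le1,\qquad u^{\rm on}_{jt}+\chi^{\rm sd}_{jt}\le1. \tag{6}$$

## 3 Spatial-Temporal Reformulation

The decomposition of Brun et al. (2025, Sec. 3) has two blocks. Each holds its own version of the *copied variables*

$$w=(p^{\rm tot},p^{\rm su},p^{\rm sd},q^{\rm tot},q^{\rm res},u^{\rm on},u^{\rm sh})\in\mathbb R^d.$$

We write $E$ for the map that extracts these coordinates from either block. Variables that occur in none of a block's constraints or objective terms are left out of that block.

The *device block* $\overline{\mathcal X}$ consists of the device variables and shunt steps that satisfy (1)–(4), the ramping limits, and integrality.

The *network block* $\mathcal X$ uses a relaxation that separates over time. Each pair $(j,t)$ receives a private auxiliary vector $(u^{\rm su}_j,u^{\rm sd}_j)\in[0,1]^{2T}$, from which its $\pi_{jt}$ and $\chi_{jt}$ are computed. Let $r$ collect $p^{\rm on}$, $p^{\rm res}$, and these vectors. Let $\mathcal P$ be the polyhedron of all such $(w,r)$ that satisfy (3), (4), (6), and

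$$0\le p^{\rm su}\le\pi^{\rm su},\qquad 0\le p^{\rm sd}\le\pi^{\rm sd},\qquad u^{\rm on}\ge0. \tag{7}$$

The network block and its set of copied values are

$$\mathcal X:=\big\{(w,p^{\rm on},p^{\rm res},H(u^{\rm sh},y)):(w,r)\in\mathcal P,\ y\in\mathcal Y\big\},\qquad \mathcal W:=E\mathcal X .$$

The reformulated problem is

$$\max\big\{F(x)+G(\bar x)\ :\ x\in\mathcal X,\ \bar x\in\overline{\mathcal X},\ Ex=E\bar x\big\}. \tag{COPY}$$

Lemma 1 records everything that the convergence proof uses about these sets. Its second part says that, in suitable coordinates, the uncopied decisions can be chosen independently of $w$.

**Lemma 1.**

1. *The set $\overline{\mathcal X}$ is compact, $E\overline{\mathcal X}\subseteq\mathcal W$, and on $\overline{\mathcal X}$ the value $G(\bar x)$ is determined by $E\bar x$.*
2. *The set $\mathcal X$ is compact, and there are a box $\mathcal Z$ and a continuous surjection $\Phi:\mathcal W\times\mathcal Z\to\mathcal X$ with $E\Phi(w,z)=w$ for all $(w,z)$.*

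## 4 Penalty Alternating Direction Method and Convergence

Let $\rho_1,\rho_2,\dots$ be positive penalties. Algorithm 1 of Brun et al. (2025) starts from a maximizer $x^1$ of $F$ over $\mathcal X$. With $w^\tau:=Ex^\tau$ and $\bar w^\tau:=E\bar x^\tau$, it computes $\bar x^1,x^2,\bar x^2,\dots$ by

$$x^\tau\in\operatorname*{arg\,max}_{x\in\mathcal X}\ F(x)-\rho_\tau\|Ex-\bar w^{\tau-1}\|_2^2\qquad(\tau\ge2), \tag{8}$$

$$\bar x^\tau\in\operatorname*{arg\,max}_{\bar x\in\overline{\mathcal X}}\ G(\bar x)-\rho_\tau\|w^\tau-E\bar x\|_1\qquad(\tau\ge1). \tag{9}$$

Problem (8) splits into one nonlinear program per period. Problem (9) splits into one mixed-integer program per device and a rounding of each shunt step. Solving these subproblems globally is the same as solving (8) and (9).

A feasible point of (COPY) is a *partial optimum* if no feasible change to a single block raises the objective. The next statement is Theorem 2 of Brun et al. (2025). It requires neither monotone penalties nor unique subproblem solutions.

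**Theorem 1.** *If $\rho_\tau\to\infty$ and the updates (8) and (9) are solved globally, then every limit point of $(x^\tau,\bar x^\tau)$ is a partial optimum of (COPY).*

Brun et al. (2025, Theorem 1) also bound the residuals when (8) is solved only to stationarity. Our proof of Theorem 1 does not use these bounds. For completeness, we state them in Proposition 1 and give a condensed form of the original argument.

Let $D_t$ be the diameter of the period-$t$ factor of $\mathcal X$, and let $L_t$ bound the Euclidean norms of the subgradients of $R^{\rm T}_t$ there. Set $C:=d\sum_tL_tD_t$ and $R:=\sum_j\big(\max_{\overline{\mathcal X}}R^{\rm J}_j-\min_{\overline{\mathcal X}}R^{\rm J}_j\big)$.

**Proposition 1.** *Let $\tau\ge2$. If the subproblems of (8) are solved to KKT points, then $\|w^\tau-\bar w^{\tau-1}\|_1\le\sqrt{C/(2\rho_\tau)}$. If, in addition, (9) is solved globally, then*

$$\|\bar w^\tau-\bar w^{\tau-1}\|_1\le\frac R{\rho_\tau}+\sqrt{\frac{2C}{\rho_\tau}},\qquad \|w^{\tau+1}-w^\tau\|_1\le\frac R{\rho_\tau}+\sqrt{\frac{2C}{\min\{\rho_\tau,\rho_{\tau+1}\}}}.$$

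## 5 Conclusion

The network block can always match the previous device iterate while choosing its remaining decisions from a fixed box. The device block can always stay where it is. Comparing each update with these alternatives proves that limit points are partial optima. The proof also shows the limits of this guarantee: optimality in the device block holds at every feasible point of (COPY), so it does not measure the quality of the commitment schedule.

## A Appendix: Proofs of Results

### Proof of Lemma 1

*Part 1.* We first check that $\mathcal P$ is bounded. The auxiliary vectors lie in $[0,1]^{2T}$. The polytopes $\mathcal X^{\rm p}_{jt}$ and constraints (4) and (7) bound the statuses, shunt steps, real powers, and real reserves. The last line of (3), with $q^{\rm res}\ge0$, then bounds $q^{\rm tot}$ and $q^{\rm res}$.

Each $\bar x\in\overline{\mathcal X}$ gives a point of $\mathcal P$ when its own startups and shutdowns serve as the auxiliary vectors. Indeed, (6) holds by Assumption 1, and (7) follows from (2) and $u\ge0$. Hence $\mathcal P$ is nonempty, $E\overline{\mathcal X}\subseteq\mathcal W$, and the closed set $\overline{\mathcal X}$ is bounded.

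For binary variables, (1) forces $u^{\rm su}_{jt}$ and $u^{\rm sd}_{jt}$ to be the positive and negative parts of $u^{\rm on}_{jt}-u^{\rm on}_{j,t-1}$. So $G$ is determined on $\overline{\mathcal X}$ by $(p^{\rm tot},u^{\rm on})$, and these variables are copied.

*Part 2.* Write a point of $\mathcal P$ as $(a,b)$, where $b$ is the last coordinate of $r$. Each defining inequality that involves $b$ is a lower or upper bound on $b$, affine in $a$. Both kinds occur because $\mathcal P$ is nonempty and bounded. The largest lower bound $\ell(a)$ and the smallest upper bound $h(a)$ are continuous in $a$.

Let $\mathcal P'$ be the projection of $\mathcal P$ onto the coordinates $a$. It is defined by the inequalities without $b$, together with the conditions that each lower bound is at most each upper bound. So it is again a nonempty polytope, and

$$(a,s)\longmapsto\big(a,\ (1-s)\,\ell(a)+s\,h(a)\big)$$

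maps $\mathcal P'\times[0,1]$ continuously onto $\mathcal P$.

Repeat this step until all $m$ coordinates of $r$ are removed. The remaining polytope is $\mathcal W$, and composing the maps gives a continuous surjection $\mathcal W\times[0,1]^m\to\mathcal P$ that preserves $w$. Put $\mathcal Z:=[0,1]^m\times\mathcal Y$. Define $\Phi$ by applying this surjection, discarding the auxiliary vectors, and appending $H(u^{\rm sh},y)$. Its image is $\mathcal X$ by definition, and this image is compact because $\mathcal W\times\mathcal Z$ is. ∎

### Proof of Theorem 1

Let $\tau\ge2$ and $z\in\mathcal Z$. By Lemma 1, the point $\Phi(\bar w^{\tau-1},z)$ is feasible for (8) and has zero penalty. The point $\bar x^{\tau-1}$ is feasible for (9). Therefore

$$F(x^\tau)-\rho_\tau\|w^\tau-\bar w^{\tau-1}\|_2^2\ \ge\ F\big(\Phi(\bar w^{\tau-1},z)\big), \tag{A.1}$$

$$G(\bar x^\tau)-\rho_\tau\|w^\tau-\bar w^\tau\|_1\ \ge\ G(\bar x^{\tau-1})-\rho_\tau\|w^\tau-\bar w^{\tau-1}\|_1. \tag{A.2}$$

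The functions $F$ and $G$ are bounded on their compact blocks. Dividing by $\rho_\tau\to\infty$, we get $w^\tau-\bar w^{\tau-1}\to0$ from (A.1), and then $w^\tau-\bar w^\tau\to0$ from (A.2).

Let $(x^\tau,\bar x^\tau)\to(x^*,\bar x^*)$ along a subsequence, and put $w^*:=Ex^*$. Along this subsequence, both $\bar w^{\tau-1}$ and $\bar w^\tau$ tend to $w^*$. Thus $E\bar x^*=w^*$. Since the blocks are closed, $(x^*,\bar x^*)$ is feasible for (COPY).

Any $x\in\mathcal X$ with $Ex=w^*$ equals $\Phi(w^*,z)$ for some $z\in\mathcal Z$. Use this $z$ in (A.1), drop the penalty, and pass to the limit along the subsequence:

$$F(x^*)\ \ge\ F\big(\Phi(w^*,z)\big)=F(x).$$

Any $\bar x\in\overline{\mathcal X}$ with $E\bar x=w^*$ has $G(\bar x)=G(\bar x^*)$ by Lemma 1. Hence neither block can be improved while the other is fixed. ∎

### Proof of Proposition 1

Hold the network controls at their values in iteration $\tau$. Move $(w,r)$ along the segment in $\mathcal P$ from its value in that iteration to the point given by $\bar x^{\tau-1}$. Since $H$ is affine in $u^{\rm sh}$, this traces a feasible segment in each period's subproblem. Let $e_t$ be the displacement of $x_t$, so that $\|e_t\|_2\le D_t$ and $Ee_t=\bar w^{\tau-1}_t-w^\tau_t$.

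At the start of a feasible segment, equality constraints have derivative zero and active constraints $c\le0$ have nonpositive derivative. Multiply the KKT stationarity equation by the direction of the segment. For the subgradient $\xi_t$ of $R^{\rm T}_t$ in that equation, this gives

$$\xi_t^{\mathsf T}e_t+2\rho_\tau\|w^\tau_t-\bar w^{\tau-1}_t\|_2^2\le0 .$$

Hence $2\rho_\tau\|w^\tau_t-\bar w^{\tau-1}_t\|_2^2\le L_tD_t$. Summing over $t$ and using $\|\cdot\|_1^2\le d\|\cdot\|_2^2$ yields

$$\|w^\tau-\bar w^{\tau-1}\|_1\le\varepsilon_\tau:=\sqrt{C/(2\rho_\tau)}.$$

If (9) is solved globally, then (A.2) holds and gives $\|w^\tau-\bar w^\tau\|_1\le R/\rho_\tau+\varepsilon_\tau$. By the triangle inequality,

$$\|\bar w^\tau-\bar w^{\tau-1}\|_1\le R/\rho_\tau+2\varepsilon_\tau,\qquad \|w^{\tau+1}-w^\tau\|_1\le R/\rho_\tau+\varepsilon_\tau+\varepsilon_{\tau+1}.$$

These imply the stated bounds. ∎
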